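# Differential Privacy in Distributed Learning: Minimax Rates without Uniformly Bounded Gradient Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study non-convex empirical risk minimization under $(\epsilon,\delta)$ local differential privacy, with $M$ clients, $N$ samples per client and model dimension $d$. For smooth losses with uniformly bounded gradient variation, Huang, Zhang and Ling (2025) obtained an expected gradient norm of $\tilde{\mathcal O}\big((\frac{\sqrt d}{\sqrt MN\epsilon})^{2/5}\big)$. We improve the exponent to $1/2$, prove that it is optimal, and remove the uniform variation assumption. Our bound is $\tilde{\mathcal O}\big((\sigma+\sqrt{L\Delta})(\frac{\sqrt d}{\sqrt MN\epsilon})^{1/2}\big)$, where $L$ is the smoothness constant, $\Delta$ is the initial optimality gap, and $\sigma^2$ is the gradient variation at the initial point only. Both terms are necessary for every private protocol, regardless of computation and interaction. For $\epsilon\le1$ and $0\le\delta\le(2MN)^{-3}$, which includes pure privacy, we determine the minimax error in all parameters up to a polylogarithmic factor in $MN$. In a broad regime we determine it up to an absolute constant.

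## 1 INTRODUCTION

In distributed learning, a server and $M$ clients fit one model to data that stay with the clients. We consider the non-convex empirical risk minimization (ERM) problem

$$\min_{x\in\mathbb R^d}F(x):=\frac1{MN}\sum_{i=1}^M\sum_{j=1}^Nf_{ij}(x),\tag{1}$$

where $f_{ij}$ is the loss of the $j$-th sample of client $i$. The server is not trusted, so the messages of each client must satisfy local differential privacy (LDP). The *learning error* of an output $\hat x$ is $\mathbb E\|\nabla F(\hat x)\|$. We express rates through

$$\kappa(\lambda):=\min\Big\{1,\frac{\sqrt{d\lambda}}{\sqrt MN\epsilon}\Big\}.\tag{2}$$

In this introduction, $\kappa$ stands for $\kappa(1)$.

When all sample gradients are uniformly bounded, private stochastic gradient methods reach $\tilde{\mathcal O}(\kappa^{1/2})$ (Li et al., 2022). Gradient differences have smaller sensitivity than gradients (Tran and Cutkosky, 2022; Arora et al., 2023; Murata and Suzuki, 2023; Wang et al., 2023). Lowy et al. (2023) use this fact to reach $\tilde{\mathcal O}(\kappa^{2/3})$ under LDP.

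Without bounded gradients, sensitivity is usually controlled by clipping, which introduces bias. If the variation of the sample gradients is bounded at every $x$, clipped stochastic gradient descent reaches $\tilde{\mathcal O}(\kappa^{1/3})$ (Koloskova et al., 2023; Li et al., 2024). The PriSMA algorithm of Huang et al. (2025, Theorem 4) reaches $\tilde{\mathcal O}(\kappa^{2/5})$, the best published bound we know for this setting. The lower bound in that work concerns clipping bias and does not quantify the cost of privacy.

A related line of work allows arbitrary heterogeneity and protects whole clients, which corresponds to $N=1$. Shulgin et al. (2025) obtain a term of order $\kappa^{1/2}$ plus an error floor. The floor is proportional to the largest error in the initial estimates of the local gradients, whose average the server receives without noise. Islamov et al. (2025) need no such initialization and allow sub-Gaussian gradient noise. Their bound on the gradient norm is $\tilde{\mathcal O}(\kappa^{1/3})$ for $\kappa<1$, and they leave its tightness open. For sample-level privacy, Fan et al. (2026) avoid a uniform heterogeneity bound but assume that clipping is never active.

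**Contributions.** We analyze a method based on a **Pri**vate **A**nchor and gradient **D**ifferences (PriAD) and prove matching lower bounds.

**C1)** We lower bound the learning error of all LDP protocols (Theorem 1). An error of order $\sigma\sqrt\kappa$ is unavoidable under the assumptions of Huang et al. (2025), up to the trivial level $\sqrt{L\Delta}$. Without uniformly bounded variation, an error of order $\sqrt{L\Delta\kappa}$ is also unavoidable, even if all sample gradients agree at the initial point.

**C2)** PriAD attains $\tilde{\mathcal O}((\sigma+\sqrt{L\Delta})\sqrt\kappa)$ with the variation bounded at one point only (Theorem 2). The upper and lower bounds extend to higher moments of the variation and to heavy-tailed smoothness constants. A mini-batch version uses $\tilde{\mathcal O}(MN+\sqrt{MN}/\kappa)$ gradient evaluations in expectation (Theorem 3).

**C3)** We extend the guarantee to pure LDP (Theorem 4). This yields the minimax error as a function of all of $L,\Delta,\sigma,d,M,N,\epsilon,\delta$ (Corollary 1).

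**Notations.** The norm $\|\cdot\|$ is Euclidean, and $\mathrm{clip}_C$ is the projection onto the centered ball of radius $C$. For an array of vectors $z=(z_{ij})$, let $\bar z$ be its average and let $|z|_r:=(\frac1{MN}\sum_{i,j}\|z_{ij}\|^r)^{1/r}$. For $r=\infty$ this is the largest norm, and $1/\infty:=0$. The symbols $\mathcal O,\Omega,\Theta$ hide absolute constants, and $\tilde{\mathcal O}$ also hides logarithmic factors.

## 2 PRELIMINARIES ON LDP

Client $i$ holds a dataset $\mathcal D_i$ of $N$ samples and its own independent random coins. Two local datasets are neighboring if one is obtained from the other by replacing a sample. A protocol may use any finite number of rounds. Each message of a client is a function of its data, its coins and the earlier messages. The transcript $Z$ contains all messages and the server's coins, and the output is a function of $Z$.

**Definition 1** ($(\epsilon,\delta)$-LDP). *A protocol is $(\epsilon,\delta)$-LDP if the message sequence $Z_i$ of every client $i$ satisfies*

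$$\Pr[Z_i\in\mathcal E\mid\mathcal D_i]\le e^\epsilon\Pr[Z_i\in\mathcal E\mid\mathcal D_i']+\delta$$

*for all neighboring $\mathcal D_i,\mathcal D_i'$, all events $\mathcal E$, and every strategy that generates the client's incoming messages from its earlier outgoing ones.*

This is the notion used by Lowy et al. (2023) and Huang et al. (2025), with the adaptivity of incoming messages made explicit. It implies that the whole transcript is $(\epsilon,\delta)$-differentially private in $\mathcal D_i$ when the other datasets are fixed.

**Fact 1** (Dwork and Roth, 2014; Bun and Steinke, 2016).

1. *Under adaptive composition, the values of $\epsilon$ add and so do those of $\delta$. Replacing $k$ samples turns an $(\epsilon,\delta)$ guarantee into a $(k\epsilon,ke^{k\epsilon}\delta)$ guarantee.*
2. *Suppose adaptively chosen queries with $\ell_2$-sensitivities at most $s_t$ receive noises $\mathcal N(0,\sigma_t^2\mathbb I_d)$, where $s_t,\sigma_t$ are fixed in advance. With $\rho=\sum_ts_t^2/(2\sigma_t^2)$, the answers are $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-private. In particular, they are $(\epsilon,\delta)$-private if $\rho\le\frac{\epsilon^2}{4(\epsilon+\log(1/\delta))}$.*

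We also use noise with density proportional to $e^{-\epsilon\|\xi\|/s}$ on $\mathbb R^d$. By the triangle inequality, it makes a query of sensitivity $s$ $(\epsilon,0)$-private. Its norm is Gamma distributed, with $\mathbb E\|\xi\|^2=d(d+1)s^2/\epsilon^2$.

## 3 ALGORITHM DEVELOPMENT

PriAD estimates a gradient only once, at the initial point $x^0$. We call this estimate the *anchor*. At each later time $t$, it estimates the change in the gradient since time $t-w_t$, for a prescribed lag $w_t\in\{1,\dots,t\}$.

> **Algorithm 1: PriAD**
>
> **Input:** $x^0$, total time $T$, step length $\eta$, threshold $C_1$, lags $w_t$.
>
> For $t=0,\dots,T-1$:
>
> 1. If $t=0$, client $i$ sends a private estimate $Z_i^0$ of $\frac1N\sum_j\nabla f_{ij}(x^0)$. The server sets $v^0=\frac1M\sum_iZ_i^0$.
> 2. If $t\ge1$, client $i$ sends a private, conditionally unbiased estimate $Z_i^t$ of $\frac1N\sum_ju_{ij}^t$, where
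> $$u_{ij}^t:=\mathrm{clip}_{w_tC_1}\big(\nabla f_{ij}(x^t)-\nabla f_{ij}(x^{t-w_t})\big).$$
> The server sets $v^t=v^{t-w_t}+\frac1M\sum_iZ_i^t$.
> 3. The server broadcasts $x^{t+1}=x^t-\eta v^t/\|v^t\|$, with $0/0:=0$.
>
> **Output:** $\hat x$ drawn uniformly from $x^0,\dots,x^{T-1}$.

The *basic version* takes $w_t=1$ and

$$Z_i^0=\frac1N\sum_j\mathrm{clip}_{C_0}(\nabla f_{ij}(x^0))+\mathcal N(0,\sigma_0^2\mathbb I_d),\qquad Z_i^t=\frac1N\sum_ju_{ij}^t+\mathcal N(0,\sigma_1^2\mathbb I_d).\tag{3}$$

The mini-batch and pure-LDP versions use *dyadic lags*, where $w_t$ is the largest power of two dividing $t$.

**Paying for large gradients once.** Under a second-moment bound, making the clipping bias small requires a large threshold. PriSMA uses this threshold at every time. With momentum step size $\gamma$, its privacy error is the threshold times $\kappa\sqrt{1/\gamma+\gamma T}\ge\kappa T^{1/4}$, up to logarithms (Huang et al., 2025, equation (115)). PriAD spends a constant fraction of its budget on the anchor and never clips a gradient again, which removes the factor $T^{1/4}$.

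All later errors are controlled by smoothness. Along a path of length $R=\eta T$, the accumulated noise has order $LR\kappa$ and the optimization error has order $\Delta/R$. The two balance at $\sqrt{L\Delta\kappa}$.

The ingredients are known. The recursive estimator and normalized step come from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). The same balance between path length and accumulated noise appears in Shulgin et al. (2025). Dyadic lags follow the tree mechanism (Dwork et al., 2010; Chan et al., 2011) and tree-based variance reduction (Asi et al., 2021; Arora et al., 2023).

## 4 ANALYSIS

Fix $L,\Delta>0$, $\sigma\ge0$, $p\in[2,\infty]$ and $q\in(1,\infty]$, all known to the algorithm. We take $x^0=0$.

**Assumption 1** (Smoothness in $q$-th mean). *For all $x,y\in\mathbb R^d$,*

$$\big|(\nabla f_{ij}(x)-\nabla f_{ij}(y))_{ij}\big|_q\le L\|x-y\|.$$

**Assumption 2** (Initial gap and variation). *We have $F(x^0)-\inf F\le\Delta$ and*

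$$\big|(\nabla f_{ij}(x^0)-\nabla F(x^0))_{ij}\big|_p\le\sigma.$$

The main case is $(p,q)=(2,\infty)$, in which every loss is $L$-smooth. Huang et al. (2025) work in this case and additionally require the variation bound at every $x$. Since $F$ is $L$-smooth,

$$\|\nabla F(x^0)\|\le\sqrt{2L\Delta},\qquad\big|(\nabla f_{ij}(x^0))_{ij}\big|_p\le G:=\sigma+\sqrt{2L\Delta}.\tag{4}$$

Thus returning $x^0$ always gives error at most $\sqrt{2L\Delta}$.

### 4.1 Lower Bound of LDP Algorithms

With $\log(1/0):=\infty$, define

$$\Lambda_\infty:=\min\Big\{d,\ 1+N\epsilon,\ \log\frac1\delta\Big\},\qquad\Lambda_r:=\min\Big\{\Lambda_\infty,\ 1+\frac dM\Big\}\quad(r<\infty).\tag{5}$$

**Theorem 1** (Lower bound). *Let $d\ge2$, $0<\epsilon\le1$ and $0\le\delta\le(2MN)^{-3}$. For every $(\epsilon,\delta)$-LDP protocol, there are two problems satisfying Assumptions 1 and 2 with the following properties.*

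*(i) In the first, every loss is $L$-smooth, the variation bound holds at every $x$, and*

$$\mathbb E\|\nabla F(\hat x)\|\ge\Omega\big(\min\{\sqrt{L\Delta},\ \sigma\,\kappa(\Lambda_p)^{1-1/p}\}\big).$$

*(ii) In the second, all sample gradients coincide at $x^0$, and*

$$\mathbb E\|\nabla F(\hat x)\|\ge\Omega\Big(\sqrt{L\Delta\,\kappa(\Lambda_q)^{1-1/q}}\Big).$$

As usual, privacy is required whether or not the data satisfy the utility assumptions. For $q=\infty$, the proof only uses privacy on datasets of $L$-smooth losses, so it also covers methods whose privacy relies on smoothness.

In both problems $F$ is a convex quadratic. In the second, every approximate stationary point is far from $x^0$, and its direction reveals the mean of the private data. Fazla et al. (2026) also force a long journey from $x^0$, to prove non-private oracle lower bounds under growing variance.

### 4.2 Utility of PriAD with General Noise

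For $\kappa\in(0,1)$, set

$$h=\Big\lceil\log_2\frac2\kappa\Big\rceil,\quad T=2^h,\quad\eta=\frac1T\sqrt{\frac{\Delta}{L\kappa^{1-1/q}}},\quad C_0=G\kappa^{-1/p},\quad C_1=L\eta\kappa^{-1/q}.\tag{6}$$

For $t\ge1$, let $\xi^t:=\frac1M\sum_iZ_i^t-\bar u^t$ be the noise at time $t$. The times whose differences enter $v^t$ are given by $\mathcal S_0:=\varnothing$ and $\mathcal S_t:=\{t\}\cup\mathcal S_{t-w_t}$.

**Lemma 1.** *Suppose Assumptions 1 and 2 hold, the parameters follow (6), and $\mathbb E\|\sum_{s\in\mathcal S_t}\xi^s\|\le K\kappa TC_1$ for all $t<T$. Then*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|\le2\,\mathbb E\|v^0-\nabla F(x^0)\|+(2K+4)\sqrt{L\Delta\,\kappa^{1-1/q}}.$$

### 4.3 Utility-privacy Trade-off of PriAD

**Theorem 2** (Utility-privacy trade-off). *Let $\epsilon>0$, $\delta\in(0,1)$ and $\lambda=\epsilon+\log\frac1\delta$, and suppose $\kappa:=\kappa(\lambda)<1$. Run the basic version with (6) and*

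$$\sigma_0=\frac{4C_0\sqrt\lambda}{N\epsilon},\qquad\sigma_1=\frac{4C_1\sqrt{T\lambda}}{N\epsilon}.\tag{7}$$

*It is $(\epsilon,\delta)$-LDP for arbitrary losses. Under Assumptions 1 and 2,*

$$\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla F(x^t)\|\le10\,\sigma\kappa^{1-1/p}+27\sqrt{L\Delta\,\kappa^{1-1/q}}.$$

*In particular, for $(p,q)=(2,\infty)$ and $\epsilon\le\log\frac1\delta$, the learning error is*

$$\mathcal O\left((\sigma+\sqrt{L\Delta})\Big(\frac{\sqrt{d\log(1/\delta)}}{\sqrt MN\epsilon}\Big)^{1/2}\right).$$

The basic version computes full local gradients in fewer than $4/\kappa$ rounds. Sampling reduces this work at a logarithmic cost in accuracy.

**Theorem 3** (Mini-batches). *Let $\epsilon>0$, $\delta\in(0,1)$, and suppose $\kappa:=\kappa(\epsilon+\log\frac2\delta)<1$. There is an $(\epsilon,\delta)$-LDP version of PriAD that uses $\mathcal O(h(MN+\sqrt{MN}/\kappa))$ sample gradients in expectation. Under Assumptions 1 and 2, its learning error is*

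$$\mathcal O\Big(\sigma\kappa^{1-1/p}+\sqrt{h\big(h+\log\tfrac2\delta\big)L\Delta\,\kappa^{1-1/q}}\Big).$$

Gaussian noise cannot provide $\delta=0$, and it is wasteful when $\delta$ is extremely small. Other randomizers cover these cases.

**Theorem 4** (Pure LDP). *Let $\delta=0$, $0<\epsilon\le1$, $p=2$, and suppose $\kappa(\Lambda_\infty)<1$. There is an $(\epsilon,0)$-LDP version of PriAD whose learning error under Assumptions 1 and 2 is*

$$\mathcal O\Big(\log^{3/2}(2MN)\Big[\sigma\sqrt{\kappa(\Lambda_2)}+\sqrt{L\Delta\,\kappa(\Lambda_\infty)^{1-1/q}}\Big]\Big).$$

Let $\mathfrak M$ be the infimum, over $(\epsilon,\delta)$-LDP protocols, of the worst-case learning error under Assumptions 1 and 2.

**Corollary 1** (Minimax error). *Let $(p,q)=(2,\infty)$, $d\ge2$, $0<\epsilon\le1$ and $0\le\delta\le(2MN)^{-3}$. Put*

$$\mathcal R:=\min\Big\{\sqrt{L\Delta},\ \ \sigma\sqrt{\kappa(\Lambda_2)}+\sqrt{L\Delta\,\kappa(\Lambda_\infty)}\Big\}.$$

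*Then*

$$\Omega(\mathcal R)\le\mathfrak M\le\mathcal O\big(\log^{3/2}(2MN)\,\mathcal R\big).$$

*Moreover, $\mathfrak M=\Theta(\mathcal R)$ if $\log\frac1\delta\le\min\{d,1+N\epsilon\}$ and at least one of $\sigma^2\le L\Delta$ and $\log\frac1\delta\le1+\frac dM$ holds.*

For general $(p,q)$ and $\delta>0$ in the range of Theorem 1, Theorem 2 and the trivial bound (4) match the lower bound within a factor $\mathcal O(\sqrt{\log(1/\delta)})$. They match within an absolute constant when $\Lambda_2=\log\frac1\delta$.

**Comparing assumptions.** Every finite dataset has finite variation at $x^0$, whereas uniformly bounded variation is a real restriction. For least squares with features $a_{ij}$ and a common regularizer, $\nabla f_{ij}-\nabla F$ is affine in $x$. The variation is then unbounded unless all matrices $a_{ij}a_{ij}^T$ coincide. The regularized least squares experiment of Huang et al. (2025) is therefore outside the scope of their theorem, but it is covered by Theorem 2.

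**Dependence on the dimension.** Huang et al. (2025) ask for a better trade-off in high dimension. Theorem 1(i) shows that, under their assumptions and for fixed positive $L,\Delta,\sigma$, Theorem 2 is optimal in $d,M,N,\epsilon$ up to logarithms. In particular, the worst-case error cannot vanish unless $d=o(MN^2\epsilon^2)$.

## 5 CONCLUSIONS

The optimal exponent for smooth non-convex distributed ERM under LDP is $1/2$, whether the gradient variation is bounded everywhere or only at the initial point. Under the weaker assumption, Corollary 1 gives the dependence on every parameter.

Three questions remain. Our lower bound requires $\epsilon\le1$ and polynomially small $\delta$. Our tuning uses upper bounds on $L$, $\Delta$ and $\sigma$. Finally, for the smaller class with uniformly bounded variation, we do not determine the best dependence on $\sigma$ and $L\Delta$ when $\sigma^2\ll L\Delta$.

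# Appendices

## A Proof for the lower bound

Throughout this appendix, $0<\epsilon\le1$ and $0\le\delta\le(2MN)^{-3}$. We first consider LDP estimators $\hat z$ of the empirical mean $\bar z$ of samples $z_{ij}\in\mathbb R^m$.

We combine three existing techniques: private Fisher information bounds (Barnes et al., 2020; Cai et al., 2024), duplication of samples (Steinke and Ullman, 2016), and rare large samples (Barber and Duchi, 2014). We give full proofs because our reduction needs a hard dataset whose mean is small.

For $\theta\in[-\frac12,\frac12]^m$, let $X\in\{\pm1\}^m$ have independent coordinates and mean $\theta$. For $\omega\in(0,1]$, let $Y=X$ with probability $\omega$, independently of $X$, and $Y=0$ otherwise. The score of $Y$ with respect to $\theta$ is

$$S(y)=\Big(\frac{y_l}{1+\theta_ly_l}\Big)_{l=1}^m.$$

It satisfies $\mathbb ES(X)=0$ and $\|S\|\le2\sqrt m$. Each coordinate of $S(X)$ has variance at most $4/3$ and lies in an interval of length at most $8/3$. By Hoeffding's lemma, every unit vector $u$ and real $t$ satisfy

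$$\mathbb E\langle u,S(X)\rangle^2\le\tfrac43,\qquad\mathbb Ee^{t\langle u,S(X)\rangle}\le e^{t^2}.\tag{8}$$

**Lemma A.1.** *Let $Q_y$ be the law of $Z$ given $Y=y$. Suppose $Q_y(\mathcal E)\le e^{\epsilon'}Q_{y'}(\mathcal E)+\delta'$ for all $y,y',\mathcal E$. Then $J:=\mathbb E\|\mathbb E[S(Y)\mid Z]\|^2$ satisfies*

$$J\le16m\delta'+\begin{cases}4\omega^2\epsilon'^2,&\text{if }\epsilon'\le1,\\8\epsilon',&\text{if }\epsilon'\ge1\text{ and }\omega=1.\end{cases}$$

*Proof.* Let $Q$ be the law of $Z$ and $\ell_y=dQ_y/dQ$. Then

$$U:=\mathbb E[S(Y)\mid Z]=\omega\,\mathbb E_X[S(X)\ell_X(Z)],$$

where $\mathbb E_X$ integrates over the law of $X$ with $Z$ held fixed. Averaging the hypothesis over $y'$, or over $y$, gives

$$\int(\ell_y-e^{\epsilon'})_+\,dQ\le\delta',\qquad\int(e^{-\epsilon'}-\ell_y)_+\,dQ\le\delta'.$$

In the first case, let $\tilde\ell_y$ be the projection of $\ell_y$ onto $[e^{-\epsilon'},e^{\epsilon'}]$. In the second, let $\tilde\ell_y=\min\{\ell_y,e^{\epsilon'}\}$. Define $\tilde U$ as $U$ with $\tilde\ell$ in place of $\ell$. Then $\mathbb E\|U-\tilde U\|\le4\sqrt m\,\delta'$, and also $\|U\|\le2\sqrt m$. If $\|\tilde U\|\le b$ almost surely, it follows that

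$$J\le b\,\mathbb E\|U\|+\mathbb E\big[\|U\|\|U-\tilde U\|\big]\le b\sqrt J+8m\delta'.$$

Hence $J\le b^2+16m\delta'$, and it remains to find $b$. Fix a unit vector $u$.

In the first case, (8) gives

$$\langle u,\tilde U\rangle=\omega\,\mathbb E_X[\langle u,S(X)\rangle(\tilde\ell_X-1)]\le\omega\sqrt{4/3}\,(e^{\epsilon'}-1)\le2\omega\epsilon'.$$

In the second case, $\mathbb E_X\tilde\ell_X\le1$. Apply $\alpha\beta\le\alpha\log\alpha+e^\beta$ with $\alpha=\tilde\ell_X$ and $\beta=t\langle u,S(X)\rangle-t^2$. By (8), we get $t\langle u,\tilde U\rangle\le t^2+\epsilon'+1$. Taking $t=\sqrt{\epsilon'+1}$ allows $b^2=4(\epsilon'+1)\le8\epsilon'$. ∎

Call a pair $(\phi,\tau)$ *hard* if every $(\epsilon,\delta)$-LDP estimator admits a dataset of unit and zero vectors such that:

- the fraction of nonzero samples is at most $256\phi$;
- $\|\bar z\|\le2\phi\tau$;
- $\Pr[\|\hat z-\bar z\|\ge\phi\tau/16]\ge1/256$.

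**Lemma A.2.** *Let $n,k$ be positive integers with $nk\le N$, and let $\omega\in(0,1]$ and $\tau\in(0,\frac12]$. Suppose that replacing $k$ samples of one client has privacy parameters $(\epsilon',\delta')$, and let $J^*$ be an applicable bound from Lemma A.1. If*

$$Mn^2J^*\le6m/\tau^2,\qquad Mn\omega\tau^2\ge2^{16},\tag{9}$$

*then $(\phi,\tau)$ is hard for $\phi=nk\omega/N$.*

*Proof.* Draw the coordinates of $\theta$ independently with density $\frac{15}{16\tau}(1-t^2/\tau^2)^2$ on $[-\tau,\tau]$. The joint density $\mu$ vanishes on the boundary and satisfies $\mathbb E\|\nabla\log\mu\|^2=10m/\tau^2$. Given $\theta$, draw independent copies $Y_{ib}$ of $Y$, for $i\le M$ and $b\le n$. Client $i$ holds $k$ copies of each $Y_{ib}/\sqrt m$, and its remaining samples are zero.

Fix $\theta$. The pairs (dataset, coins) of the different clients are independent, and they remain conditionally independent given the transcript. This follows by induction over messages: given the past, a new message is a function of one pair only.

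Put $S_i=\sum_bS(Y_{ib})$ and $U_i=\mathbb E_\theta[S_i\mid Z]$. For $i\ne i'$, conditional independence gives $\mathbb E_\theta\langle U_i,U_{i'}\rangle=\mathbb E_\theta\langle S_i,S_{i'}\rangle=0$. After averaging over the other blocks, the channel from $Y_{ib}$ to $Z$ satisfies the hypothesis of Lemma A.1. Therefore

$$\mathbb E_\theta\Big\|\sum_iU_i\Big\|^2=\sum_i\mathbb E_\theta\|U_i\|^2\le Mn^2J^*\le6m/\tau^2.$$

Let $\hat\theta$ be the projection of $\sqrt m\,\hat z/\phi$ onto $[-\tau,\tau]^m$. As in the van Trees inequality (Gill and Levit, 1995), integration by parts in $\theta$ gives

$$m=\mathbb E\Big\langle\hat\theta-\theta,\sum_iS_i+\nabla\log\mu\Big\rangle=\mathbb E\Big\langle\hat\theta-\theta,\sum_iU_i+\nabla\log\mu\Big\rangle.$$

This is valid because the data take finitely many values, with probabilities polynomial in $\theta$. Since $\mathbb E_\theta U_i=0$, the second argument of the last inner product has second moment at most $16m/\tau^2$. By Cauchy–Schwarz, $\mathbb E\|\hat\theta-\theta\|^2\ge m\tau^2/16$. Since $\|\hat\theta-\theta\|^2\le4m\tau^2$,

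$$\Pr\Big[\Big\|\hat z-\frac{\phi\theta}{\sqrt m}\Big\|\ge\frac{\phi\tau}8\Big]\ge\Pr\Big[\|\hat\theta-\theta\|\ge\frac{\tau\sqrt m}8\Big]\ge\frac14\Big(\frac1{16}-\frac1{64}\Big)=\frac3{256}.$$

Next, $\mathbb E\|\bar z-\phi\theta/\sqrt m\|^2\le\phi^2/(Mn\omega)$. By (9), this deviation exceeds $\phi\tau/16$ with probability at most $1/256$. The fraction of nonzero samples has mean $\phi$, so it exceeds $256\phi$ with probability at most $1/256$.

Consequently, with probability at least $1/256$, the dataset has the first two required properties and $\|\hat z-\bar z\|\ge\phi\tau/16$. By averaging, some fixed dataset has all three properties. ∎

**Lemma A.3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. Let $m\ge1$, $r\in(1,\infty]$, and $a=\kappa(\Lambda_r)^{1-1/r}$, where $m$ replaces $d$ in (2) and (5). Every $(\epsilon,\delta)$-LDP estimator admits a dataset with*

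$$|z|_r\le1,\qquad\|\bar z\|\le a,\qquad\Pr[\|\hat z-\bar z\|\ge c_0a]\ge1/256.$$

*Proof.* Write $\lambda=\Lambda_r$ and $A=2^{40}$. We first find a hard pair satisfying

$$\phi\tau=\Omega(\kappa(\lambda)),\qquad\text{with }\tau=\tfrac12\text{ if }r<\infty.\tag{10}$$

**Case 1: $\lambda<A$ and $MN\kappa(1)<2^{18}$.** Consider two neighboring datasets whose only nonzero sample is $e$ or $-e$, for a unit vector $e$. Their events $\{\|\hat z-\bar z\|<1/(MN)\}$ are disjoint. If each had probability above $255/256$ under its own dataset, privacy would give $255/256<\exp(1)/256+1/8$, which is false. So $(1/(MN),1/2)$ is hard. It satisfies (10) because $\kappa(\lambda)\le\sqrt A\,\kappa(1)$.

**Case 2: $\lambda<A$ and $MN\kappa(1)\ge2^{18}$.** Take $n=N$, $k=1$, $\omega=\kappa(1)$, $\tau=1/2$ and $(\epsilon',\delta')=(\epsilon,\delta)$. Then

$$Mn^2J^*=MN^2(4\omega^2\epsilon^2+16m\delta)\le6m,\qquad Mn\omega\tau^2\ge2^{16}.$$

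By Lemma A.2, $(\kappa(1),1/2)$ is hard, and (10) holds.

**Case 3: $\lambda\ge A$.** Take $\omega=1$, $k=\lceil\lambda/(A\epsilon)\rceil$, $\epsilon'=k\epsilon$ and $\delta'=ke^{\epsilon'}\delta$. Then

$$1\le\lambda/A\le\epsilon'\le2\lambda/A.$$

Since $2\le\lambda\le1+N\epsilon$, we have $\lambda\le2N\epsilon$, and hence $N/k\ge A/4$. Define

$$\nu=\sqrt{\frac m{2M\epsilon'}},\qquad\tau=\frac{\min\{1,\nu\}}2,\qquad n=\min\{\lceil\nu\rceil,\lfloor N/k\rfloor\}.$$

We have $n\tau\le\nu$, so $8Mn^2\epsilon'\le4m/\tau^2$. Since $\lambda\le\log(1/\delta)$, we have $e^{\epsilon'}\delta\le\delta^{2/3}$. Thus

$$16Mn^2m\delta'\le16MN^2m\,\delta^{2/3}\le4m\le m/\tau^2.$$

This proves the first inequality in (9). For the second there are two possibilities.

- Suppose $n=\lceil\nu\rceil$. From $\lambda\le m$ we get $M\nu^2\ge A/4$, and so $M\nu\ge\sqrt A/2$. Hence $Mn\tau^2\ge\frac14\min\{M\nu^2,M\nu\}\ge2^{16}$. Moreover, $n\tau\ge\nu/2$, so
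$$\phi\tau\ge\frac{k\nu}{2N}=\frac{\sqrt{m\epsilon'/8}}{\sqrt MN\epsilon}\ge\frac{\kappa(\lambda)}{\sqrt{8A}}.$$
- Suppose $n<\lceil\nu\rceil$. Then $\tau=1/2$, $n\ge A/4$ and $\phi\ge1/2$. Hence $Mn\tau^2\ge2^{16}$ and $\phi\tau\ge1/4$.

If $r<\infty$, then $2\le\lambda\le1+m/M$ gives $\lambda\le2m/M$. Therefore $\nu^2\ge A/8$ and $\tau=1/2$. This proves (10) in all cases.

It follows from (10) that $\phi^{1-1/r}\tau=\Omega(a)$. Set

$$\beta=\min\Big\{(256\phi)^{-1/r},\ \frac a{2\phi\tau}\Big\}.$$

Apply hardness to the estimator that multiplies its samples by $\beta$, runs the given estimator, and divides the output by $\beta$. The scaled dataset has $|z|_r\le1$ and $\|\bar z\|\le a$. With probability at least $1/256$, the error on it is at least

$$\frac{\beta\phi\tau}{16}\ge\frac1{16}\min\Big\{\frac{\phi^{1-1/r}\tau}{256},\frac a2\Big\}=\Omega(a).\qquad∎$$

**Proof of Theorem 1.** *(i)* We use the standard reduction from mean estimation to stationarity (see Arora et al., 2023). Assume $\sigma>0$, since otherwise there is nothing to prove. Take $m=d$, $r=p$, and $a$ as in Lemma A.3. With $b=\min\{\sigma/2,\sqrt{2L\Delta}/a\}$, associate with a sample $z$ the loss

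$$f_z(x)=\frac L2\|x\|^2-b\langle z,x\rangle.$$

The protocol yields the LDP estimator $\hat z=L\hat x/b$. Take the dataset that Lemma A.3 provides for it. Each loss is $L$-smooth, and the variation at every $x$ is $b\,|(z_{ij}-\bar z)_{ij}|_p\le2b\le\sigma$. The initial gap is $b^2\|\bar z\|^2/(2L)\le\Delta$. Finally,

$$\mathbb E\|\nabla F(\hat x)\|=b\,\mathbb E\|\hat z-\bar z\|\ge c_0ab/256.$$

*(ii)* Take $m=d-1$, $r=q$, and $a$ as in Lemma A.3. Write $x=(s,y)\in\mathbb R\times\mathbb R^m$, and put $L'=L/3$ and $g=\sqrt{2L'a\Delta}$. Associate with $z$ the loss

$$f_z(s,y)=L'\Big(\frac12\|y\|^2-s\langle z,y\rangle+as^2\Big)-gs.$$

From the output $(\hat s,\hat y)$, form $\hat z=\hat y/\hat s$, with $\hat z=0$ if $\hat s=0$. Take the dataset that Lemma A.3 provides for this estimator.

The Hessian of $f_z$ has norm at most $L'(2+\|z\|)$. Since $|z|_q\le1$, Minkowski's inequality gives Assumption 1. All gradients at the origin equal $(-g,0)$. Since $\|\bar z\|^2\le a^2\le a$,

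$$F(s,y)=\frac{L'}2\|y-s\bar z\|^2+\frac{L'}2(2a-\|\bar z\|^2)s^2-gs\ge-\frac{g^2}{2L'a}=-\Delta.$$

As $F(0)=0$, Assumption 2 holds. Direct differentiation gives

$$\nabla_yF=L'(y-s\bar z),\qquad L'(2a-\|\bar z\|^2)s=g+\partial_sF+\langle\bar z,\nabla_yF\rangle.$$

Suppose $\|\nabla F(s,y)\|\le c_0g/8$. The right side of the second identity is then at least $g/2$, so $s\ge g/(4L'a)$. The first identity now gives

$$\|y/s-\bar z\|=\frac{\|\nabla_yF\|}{L's}\le\frac{c_0a}2.$$

Therefore $\|\nabla F(\hat x)\|>c_0g/8$ with probability at least $1/256$, and the learning error is $\Omega(\sqrt{L\Delta a})$. Replacing $d-1$ by $d$ changes $a$ by a factor of at most two. ∎

## B Auxiliary lemmas

**Lemma B.1.** *If $r\in(1,\infty]$, $|z|_r\le B$ and $C=B\kappa^{-1/r}$, then*

$$\big|(z_{ij}-\mathrm{clip}_C(z_{ij}))_{ij}\big|_1\le B\kappa^{1-1/r}.$$

*Proof.* For $r=\infty$, clipping is inactive. Otherwise, average the inequality $(\|z_{ij}\|-C)_+\le\|z_{ij}\|^rC^{1-r}$. ∎

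For pure LDP we use a multi-sample variant of the halfspace randomizer of Duchi et al. (2018), which we call the *sign randomizer*. Its inputs are vectors $u_1,\dots,u_N$ of norm at most $C$, a budget $\epsilon'$, and an integer $R\ge1$. Independently for $k=1,\dots,R$, it draws $g_k\sim\mathcal N(0,\mathbb I_d)$ and a sign $b_k\in\{\pm1\}$ with

$$\mathbb E[b_k\mid g_k]=\mathrm{clip}_{1/2}\Big(\frac{\epsilon'}{4R}\sum_j\frac{\|u_j\|}C\,\mathrm{sign}\langle g_k,u_j\rangle\Big).$$

It returns $V=\frac{C\sqrt{8\pi}}{N\epsilon'}\sum_kb_kg_k$. Put $W=\sum_j\|u_j\|/C$.

**Lemma B.2.** *The sign randomizer is $(\epsilon',0)$-private, and*

$$\mathbb E\|V-\mathbb EV\|^2\le\frac{26\,C^2dR}{(N\epsilon')^2}.$$

*As an estimator of $\frac1N\sum_ju_j$, it is unbiased if $R\ge\epsilon'W$. Its bias always has norm at most $CW/N$.*

*Proof.* Given $g_k$, each value of $b_k$ has probability at least $1/4$. Replacing one input changes this probability by at most $\epsilon'/(4R)$. The joint likelihood ratio is thus at most $(1+\epsilon'/R)^R\le e^{\epsilon'}$.

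The variance bound follows from independence, $\mathbb E\|b_kg_k\|^2=d$ and $8\pi<26$.

If $R\ge\epsilon'W$, the clipping is inactive. Unbiasedness then follows from $\|u\|\,\mathbb E[g_k\,\mathrm{sign}\langle g_k,u\rangle]=\sqrt{2/\pi}\,u$. In general, clipping changes $\mathbb E[b_k\mid g_k]$ by at most $\epsilon'W/(4R)$. It therefore changes $\mathbb E[b_kg_k]$ by at most $\sqrt{2/\pi}\,\epsilon'W/(4R)$ in any unit direction, which gives the bias bound. ∎

**Lemma B.3** (Anchor under pure LDP). *Let $0<\epsilon\le1$ and $\kappa_0=\kappa(1+d/M)$. There are one-round $(\epsilon/2,0)$-private messages whose average $v^0$ satisfies, whenever $|z|_2\le G$,*

$$\mathbb E\|v^0-\bar z\|=\mathcal O\big(\log^{3/2}(2MN)\,G\sqrt{\kappa_0}\big).$$

*Proof.* If $\kappa_0=1$, send zero. Otherwise, let $h_0=\lceil\log_2(2/\kappa_0)\rceil=\mathcal O(\log(2MN))$, and set $c_l=2^{-l}G/\sqrt{\kappa_0}$ for $0\le l<h_0$.

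We split the vectors by norm. For $l<h_0-1$, shell $l$ contains those with norm in $(c_{l+1},c_l]$. The last shell contains those with norm at most $c_{h_0-1}\le G$. Let $z_{ij}^l$ equal $z_{ij}$ if it lies in shell $l$, and zero otherwise. Vectors of norm above $c_0$ are discarded, which changes the mean by at most $G^2/c_0=G\sqrt{\kappa_0}$. Also,

$$\sum_l|z^l|_1\le G,\qquad\sum_lc_l|z^l|_1\le3G^2,\qquad\sum_lc_l^2\le2G^2/\kappa_0.\tag{11}$$

Let $\epsilon'=\epsilon/(4h_0)$ and $W_{il}=\sum_j\|z_{ij}^l\|/c_l$. For each $l$, client $i$ draws a standard Laplace variable $\zeta_{il}$ and sets

$$R_{il}=\max\{1,\lceil\epsilon'W_{il}+h_0+\zeta_{il}\rceil\}.$$

It runs the sign randomizer on $(z_{ij}^l)_j$ with parameters $c_l,\epsilon',R_{il}$, and sends the sum over $l$. Since $W_{il}$ has sensitivity at most one, $R_{il}$ is $(\epsilon',0)$-private. The total budget is $2h_0\epsilon'=\epsilon/2$.

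We have $\Pr[R_{il}<\epsilon'W_{il}]\le e^{-h_0}\le\kappa_0$ and $\mathbb ER_{il}\le\epsilon'W_{il}+h_0+2$. Condition on all $R_{il}$. By Lemma B.2 and (11), the conditional bias from the randomizers has expected norm at most $\kappa_0\sum_l|z^l|_1\le\kappa_0G$. The expected conditional variance of $v^0$ is at most

$$\frac{26d}{(MN\epsilon')^2}\sum_{i,l}c_l^2\,\mathbb ER_{il}\le\frac{78\,dG^2}{MN\epsilon'}+\frac{52\,d(h_0+2)G^2}{M(N\epsilon')^2\kappa_0}=\mathcal O(h_0^3G^2\kappa_0).$$

The last step uses $\frac d{MN\epsilon}\le\kappa_0$ and $\frac d{MN^2\epsilon^2}\le\kappa_0^2$. Adding the two biases and the square root of the variance proves the claim. ∎

## C Proofs for PriAD

**Proof of Lemma 1.** Put $a=\kappa^{1-1/q}$ and $e^t=v^t-\nabla F(x^t)$. We have

$$\langle\nabla F(x^t),v^t/\|v^t\|\rangle\ge\|v^t\|-\|e^t\|\ge\|\nabla F(x^t)\|-2\|e^t\|,$$

also when $v^t=0$. Smoothness gives

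$$F(x^{t+1})\le F(x^t)-\eta\|\nabla F(x^t)\|+2\eta\|e^t\|+L\eta^2/2.$$

Summing over $t$ and taking expectations yields

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(x^t)\|\le\frac\Delta{\eta T}+\frac{L\eta}2+2\max_{t<T}\mathbb E\|e^t\|.\tag{12}$$

Let $\beta^s=\bar u^s-(\nabla F(x^s)-\nabla F(x^{s-w_s}))$. Since $\|x^s-x^{s-w_s}\|\le w_s\eta$, Assumption 1 and Lemma B.1 give $\|\beta^s\|\le Lw_s\eta a$ on every trajectory. Unrolling the recursion for $v^t$ gives

$$e^t=e^0+\sum_{s\in\mathcal S_t}(\beta^s+\xi^s),\qquad\sum_{s\in\mathcal S_t}w_s=t.$$

Since $\kappa TC_1=L\eta Ta$, we obtain $\mathbb E\|e^t\|\le\mathbb E\|e^0\|+(1+K)L\eta Ta$.

By (6), $\Delta/(\eta T)=L\eta Ta=\sqrt{L\Delta a}$. Also $Ta\ge T\kappa\ge2$, so $L\eta/2\le\sqrt{L\Delta a}/4$. Substituting into (12) completes the proof. ∎

In all versions below, the noises $\xi^t$ are martingale differences and the sets $\mathcal S_t$ are deterministic. Hence

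$$\mathbb E\Big\|\sum_{s\in\mathcal S_t}\xi^s\Big\|^2=\sum_{s\in\mathcal S_t}\mathbb E\|\xi^s\|^2.\tag{13}$$

With dyadic lags, each $w\in\{1,2,4,\dots,T/2\}$ occurs $T/(2w)$ times among $w_1,\dots,w_{T-1}$. Subtracting $w_t$ from $t$ removes one nonzero binary digit. Therefore

$$\sum_{t=1}^{T-1}\frac{w_t}T=\frac h2,\qquad|\mathcal S_t|\le h.\tag{14}$$

**Proof of Theorem 2.** Given the incoming messages, the queries in (3) have sensitivities at most $2C_0/N$ and $2C_1/N$. By (7), the anchor contributes $\epsilon^2/(8\lambda)$ to $\rho$ in Fact 1, and each later time contributes $\epsilon^2/(8\lambda T)$. Thus $\rho\le\epsilon^2/(4\lambda)$, which proves privacy.

By (4) and Lemma B.1,

$$\mathbb E\|v^0-\nabla F(x^0)\|\le G\kappa^{1-1/p}+\sigma_0\sqrt{d/M}=5G\kappa^{1-1/p}.\tag{15}$$

The sum in (13) is at most $Td\sigma_1^2/M=16\kappa^2T^2C_1^2$, so Lemma 1 applies with $K=4$. The learning error is at most

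$$10(\sigma+\sqrt{2L\Delta})\kappa^{1-1/p}+12\sqrt{L\Delta\,\kappa^{1-1/q}}.$$

Since $p\ge2$, we have $\kappa^{1-1/p}\le\sqrt{\kappa^{1-1/q}}$. The claim follows from $10\sqrt2+12<27$. ∎

**Proof of Theorem 3.** Put $\lambda=\epsilon+\log\frac2\delta$ and $H=h+\log\frac2\delta$. Use (6), dyadic lags, and the anchor of (3) and (7) with this $\lambda$. At time $t\ge1$, client $i$ privately includes each sample in a batch $\mathcal B_i^t$, independently with probability

$$\omega_t=\min\Big\{1,\ \frac{w_t}T+\frac{(w_t/T)^2}{MN\kappa^2}\Big\}.$$

It sends

$$Z_i^t=\frac1{N\omega_t}\sum_{j\in\mathcal B_i^t}u_{ij}^t+\mathcal N(0,\sigma_2^2\mathbb I_d),\qquad\sigma_2=\frac{4TC_1\sqrt{H\lambda}}{N\epsilon}.$$

*Privacy.* Fix the replaced sample $j$. Let $a_t=w_t/(T\omega_t)\le1$ and $B=\sum_ta_t\mathbf 1\{j\in\mathcal B_i^t\}$. By (14),

$$\mathbb Ee^B\le\exp\Big((e-1)\sum_t\omega_ta_t\Big)\le e^h.$$

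Hence $\Pr[B>H]\le\delta/2$. The batches are independent of the data, so we may condition on all of them. The sensitivity at time $t$ is then at most $2TC_1a_t\mathbf 1\{j\in\mathcal B_i^t\}/N$. If $B\le H$,

$$\rho\le\frac{\epsilon^2}{8\lambda}+\frac{\epsilon^2B}{8H\lambda}\le\frac{\epsilon^2}{4\lambda}.$$

For such batches, Fact 1 gives the $(\epsilon,\delta/2)$ inequality for this pair of datasets. Averaging over the batches gives $(\epsilon,\delta)$-LDP.

*Utility.* The sampling variance of $\xi^t$ is zero if $\omega_t=1$. Otherwise it is at most $w_t^2C_1^2/(MN\omega_t)\le\kappa^2T^2C_1^2$. The Gaussian variance is $16H\kappa^2T^2C_1^2$. By (13) and (14), Lemma 1 applies with $K=\sqrt{17hH}$. Combining it with (15), as in the proof of Theorem 2, gives the error bound.

*Computation.* Since $\min\{1,y^2\}\le y$ for $y\ge0$, we have $\omega_t\le\frac{w_t}T\big(1+\frac1{\sqrt{MN}\kappa}\big)$. By (14), the expected number of sample gradients is at most

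$$MN+2MN\sum_{t\ge1}\omega_t\le MN+h\big(MN+\sqrt{MN}/\kappa\big).\qquad∎$$

**Proof of Theorem 4.** Here $\Lambda_\infty=\min\{d,1+N\epsilon\}$. Put $\kappa=\kappa(\Lambda_\infty)$. Use (6), dyadic lags, and the anchor of Lemma B.3 with $z_{ij}=\nabla f_{ij}(x^0)$. Give time $t\ge1$ the budget $\epsilon_t=\epsilon w_t/(hT)$. By (14), these budgets sum to $\epsilon/2$.

Write $C=w_tC_1$. If $d\le1+N\epsilon$, each client adds to $\frac1N\sum_ju_{ij}^t$ a noise with density proportional to $e^{-N\epsilon_t\|\xi\|/(2C)}$. Its variance is at most $8C^2d^2/(N\epsilon_t)^2$. Otherwise, each client uses the sign randomizer with $R=\lceil N\epsilon_t\rceil\le1+N\epsilon$. This is unbiased because $W\le N$.

In both cases the message is $(\epsilon_t,0)$-private, so the protocol is $(\epsilon,0)$-LDP. Moreover,

$$\mathbb E\|\xi^t\|^2\le\frac{26\,C^2d\Lambda_\infty}{M(N\epsilon_t)^2}=26h^2\kappa^2T^2C_1^2.$$

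By (13) and (14), Lemma 1 applies with $K=6h^{3/2}$, where $h=\mathcal O(\log(2MN))$.

To bound the anchor error, we check that $1+d/M\le2\Lambda_\infty$. This is clear if $\Lambda_\infty=d$. If $\Lambda_\infty=1+N\epsilon$, then $\kappa<1$ implies $d/M<N\epsilon$. Thus $1+d/M\le2\Lambda_2$, and Lemma B.3 bounds the anchor error by

$$\mathcal O\big(\log^{3/2}(2MN)(\sigma+\sqrt{L\Delta})\sqrt{\kappa(\Lambda_2)}\big).$$

Since $\kappa(\Lambda_2)\le\kappa\le\kappa^{1-1/q}$, the theorem follows. ∎

**Proof of Corollary 1.** The larger of the two bounds in Theorem 1 is $\Omega(\mathcal R)$.

For the upper bound, (4) gives $\mathfrak M\le\sqrt{2L\Delta}$. This suffices if $\kappa(\Lambda_\infty)\ge1/4$, so assume otherwise. Write $\ell=\log(1/\delta)$, and note that $\epsilon\le1\le\ell$.

- If $\ell>\min\{d,1+N\epsilon\}$, then $\Lambda_\infty$ and $\Lambda_2$ have the same values as for $\delta=0$. Theorem 4 gives the bound.
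- If $\Lambda_\infty=\ell$ and either $\ell\le1+d/M$ or $\sigma^2\le L\Delta$, apply Theorem 2. Its error is $\mathcal O((\sigma+\sqrt{L\Delta})\sqrt{\kappa(\ell)})$. Together with (4), this gives $\mathfrak M=\mathcal O(\mathcal R)$.
- In the remaining case, $\Lambda_\infty=\ell$ and $\Lambda_2=1+d/M$. Use the anchor of Lemma B.3. For $t\ge1$, use the parameters and Gaussian messages of Theorem 2 for privacy $(\epsilon/2,\delta)$. Their value of $\kappa$ is at most $2\sqrt2\,\kappa(\ell)<1$. The protocol is $(\epsilon,\delta)$-LDP by composition, and Lemma 1 with $K=4$ gives the bound. ∎
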